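# Optimal Tail Bounds for Non-Smooth Stochastic Mirror Descent under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case tail of the optimization error of unclipped Stochastic Mirror Descent on convex Lipschitz objectives, with no bound on the diameter of the domain. Our main result reduces this tail to that of an explicit functional of the noise. It allows any step sizes, covers the last iterate and a large family of averages, and needs no moment beyond the first. A converse shows that the reduction loses only an absolute constant in every noise model defined through the norm of the noise. For sub-Weibull and polynomially tailed noise, we then compute the order of the error quantiles for every non-increasing schedule. This improves the general bounds of Eldowa and Paudice and settles the two problems they left open.

## 1 Introduction

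*Stochastic Mirror Descent* (SMD), which includes *Stochastic (sub-)Gradient Descent* (SGD), is often run only once and without truncating the gradients. The relevant guarantee is then a bound on the error after $T$ steps that holds with probability $1-\delta$. Its dependence on $\delta$ is governed by the tails of the noise, the step sizes, and the way the iterates are averaged.

Eldowa and Paudice (2024) proved two general theorems of this kind, one for the average iterate and one for the last iterate. Both turn concentration inequalities for the noise into error bounds on unbounded domains. For the average iterate with a constant step, the resulting bounds have *two regimes*: a sub-Gaussian term, and a heavy-tailed term that decays faster in $T$. The authors asked whether this is also possible when the horizon is unknown and the domain is unbounded. They also asked how the schedule of Jain et al. (2021) behaves under heavy tails. Their paper gives no lower bounds, so it does not tell how much either theorem loses.

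We replace both theorems by a single one (Section 4) and prove that it is optimal up to an absolute constant, whatever the tails of the noise (Section 5). For the average iterate, it follows that the first question has a negative answer (Section 6). For the last iterate, we remove a factor $\log T\log(1/\delta)$ from their heavy-tailed term (Section 7). With a constant step and $p>2$ moments, the dependence on the confidence turns out to be $\delta^{-1/(p-1)}$ rather than $\delta^{-2/p}$. With the schedule of Jain et al., the last iterate does have two regimes.

## 2 Related Works

Under *sub-Gaussian noise*, Harvey et al. (2019) and Jain et al. (2021) bound the error of the last iterate, and Liu et al. (2023) treat the average iterate on unbounded domains. Liu and Zhou (2024) cover the last iterate of SMD on general domains. With a constant step, their bound contains the product $\log T\log(1/\delta)$. Li et al. (2026) separate these two factors for smooth objectives.

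In the *intermediate regimes*, the closest work is that of Eldowa and Paudice (2024), who consider sub-Weibull noise and noise with $p>4$ moments. The extended version of Liu and Zhou (2024) also treats the last iterate under sub-Weibull noise. Suvorikova et al. (2026) obtain two-regime bounds for $p>2$, for averaged constant-step SGD on a bounded domain.

With *moments of order $p\le2$*, clipping gives a logarithmic dependence on $1/\delta$ (Nguyen et al., 2023), also for the last iterate (Liu, 2026). Without clipping, one outlier can force a polynomial dependence (Sadiev et al., 2023; Fatkhullin et al., 2025), and we use the same device in Theorem 3. To our knowledge, no earlier work gives matching bounds for a general noise model.

Our *technique* builds on the moving comparator of Zamani and Glineur (2025), which Liu and Zhou (2024) adapted to SMD. The potential $P_t$ below is related to the time-varying Moreau envelopes of Grimmer and Shen (2026), Condat and Richtárik (2026), and Ou et al. (2026). We add a resetting rule, under which the distance to the comparator is dominated by a scalar process driven by the noise. We handle that process with variants of the pathwise Doob and Davis inequalities (Acciaio et al., 2013; Beiglböck and Siorpaes, 2015; see also Rakhlin and Sridharan, 2017).

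## 3 Problem Setting

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$. Let $f$ be convex on a closed convex set $\mathcal X$, with minimizer $x^*$ and minimum $f^*$. Fix a filtration $(\mathcal F_t)$ and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. A sequence is *predictable* if its $t$-th term is $\mathcal F_{t-1}$-measurable.

The oracle returns $\hat g_t=g_t-\xi_t$. Here $g_t\in\partial f(x_t)$ is predictable, and the noise $\xi_t$ is adapted and integrable with $\mathbb E_t\xi_t=0$. Given deterministic steps $\eta_1,\dots,\eta_T>0$, SMD sets
$$x_{t+1}=\arg\min_{x\in\mathcal X}\ \eta_t\langle\hat g_t,x\rangle+B(x,x_t),\qquad B(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle .$$

**Assumption 1.** The regularizer $\psi$ is closed, $1$-strongly convex for $\|\cdot\|$, finite on $\mathcal X$, and differentiable on the interior of its domain. Either this interior contains $\mathcal X$, or $\|\nabla\psi\|_*$ diverges at its boundary. The point $x_1\in\mathcal X$ is deterministic, lies in this interior, and satisfies $B(x^*,x_1)\le R^2$.

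**Assumption 2.** For some $G>0$, $f$ is $G$-Lipschitz on $\mathcal X$ and $\|g_t\|_*\le G$.

The output is $\hat x=\sum_{t=1}^Tw_tx_{t+1}$, with deterministic weights $w_t\ge0$ summing to one. Define
$$H_t=\sum_{s=t}^T\eta_s,\qquad m_t=\sum_{s=t}^Tw_s,\qquad c_t=m_tH_t .$$
These vanish at $t=T+1$, and $c_t-c_{t+1}\ge m_t\eta_t$.

**Assumption 3.** The ratio $m_t/H_t$ is non-decreasing. Equivalently, $w_t\le m_t\eta_t/H_t$ for all $t\le T$.

This holds whenever $w_t/\eta_t$ is non-decreasing. It therefore covers the last iterate and the step-weighted average for every schedule, and uniform and suffix averages for every non-increasing schedule.

Assumptions 1–3 are in force throughout. The explicit rates use one of the following in addition, for some $\phi>0$.

**Assumption 4.** For $\theta=1/2$ or some $\theta\ge1$, $\ \mathbb E_t\exp\big((\|\xi_t\|_*/\phi)^{1/\theta}\big)\le2$ for all $t$.

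**Assumption 5.** For some $p>1$, $\ \mathbb E_t\|\xi_t\|_*^p\le\phi^p$ for all $t$.

We write $\Delta(x)=f(x)-f^*$, $\Delta_t=\Delta(x_t)$ and $L=\log(e/\delta)$. The letters $c$ and $C$, without subscripts, denote positive constants that depend only on $\theta$ or $p$.

## 4 General Analysis

Informally, displacing the iterate by $r$ at time $t$ costs $m_t\min\{r^2/H_t,\,Gr\}$ in the worst case. For a target accuracy $\varepsilon>0$, the quadratic branch matters before time
$$k=\min\{t\le T+1:\ G^2c_t\le4\varepsilon\},$$
and the linear branch matters from then on.

Let $\mathcal V_\varepsilon$ be the set of predictable sequences of vectors $(v_t)$ whose running maximum $b_t=\max_{s\le t}\|v_s\|$ always satisfies
$$b_T\le G,\qquad \sum_{t=1}^Tm_t\eta_tb_t^2\le\varepsilon .\tag{1}$$
For $v\in\mathcal V_\varepsilon$, let $Z_\varepsilon(\xi,v)$ be the largest of
$$Z_0=\min\Big\{\frac{R^2}{H_1},GR\Big\},\qquad Z_1=G^2\sum_{t<k}\frac{m_t\eta_t^2}{H_t},\qquad Z_2=\sum_{t<k}\frac{m_t\eta_t^2}{H_t}\|\xi_t\|_*^2,$$
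$$Z_3=G\sum_{t\ge k}w_t\Big(\sum_{s=k}^t\eta_s^2\|\xi_s\|_*^2\Big)^{1/2},\qquad Z_4=\sum_{t=1}^Tm_t\eta_t\langle\xi_t,v_t\rangle .$$
The first two are deterministic. The next two depend only on the norms of the noise, and the last is a scalar martingale.

**Theorem 1.** *For every $\varepsilon>0$, there is $v\in\mathcal V_\varepsilon$ such that, on the event $\{Z_\varepsilon(\xi,v)\le\varepsilon\}$,*
$$f(\hat x)-f^*\le\sum_{t=1}^Tw_t\Delta_{t+1}\le270\,\varepsilon .$$

*Proof.* The first inequality is Jensen's. If $Z_0$ or $Z_1$ exceeds $\varepsilon$, the event is empty, so assume that neither does.

For $t<k$ we have $G^2m_t\eta_t^2/H_t\le\varepsilon<G^2m_tH_t/4$, and hence $\eta_t<H_t/2$. Since $\eta_T=H_T$, this forces $k\le T$. With Assumption 3, it also gives
$$H_{t+1}\ge H_t/2,\qquad m_{t+1}\ge m_t/2\qquad(t<k).\tag{2}$$
From $Z_0\le\varepsilon$ we get $GR\le2\varepsilon$ if $k=1$, and $R^2/H_1\le\varepsilon$ if $k>1$. Put $\sigma_t=G+\|\xi_t\|_*\ge\|\hat g_t\|_*$. Whenever $Z_2\le\varepsilon$,
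$$\sum_{t<k}m_t\eta_t^2\sigma_t^2/H_t\le4\varepsilon .\tag{3}$$
We construct comparators $z_t\in\mathcal X$, starting from $z_1=x^*$, and write $B_t=B(z_t,x_t)$.

**Step 1: the comparator before time $k$.** Let $P_t=\Delta(z_t)+2B_t/H_t$. For $t<k$, set $z_t'=x_t$ if $\Delta_t\le P_t$, and $z_t'=z_t$ otherwise. Define
$$z_{t+1}=\frac{H_{t+1}z_t'+\eta_tx_t}{H_t},\qquad u_t=\frac{x_t-z_t'}{H_t},\qquad B_t'=B(z_t',x_t),\qquad \Gamma_t=f(x_t)-f(z_t').$$
In both cases,
$$B_t'\le B_t,\qquad \Gamma_t\ge2B_t'/H_t,\qquad \Delta(z_t')+2B_t'/H_t\le P_t .\tag{4}$$
We have $x_t-z_{t+1}=H_{t+1}u_t$. Convexity gives $B(z_{t+1},x_t)\le H_{t+1}B_t'/H_t$ and $\langle g_t,u_t\rangle\ge\Gamma_t/H_t$. With $\kappa_t=\eta_t/H_{t+1}$, Lemma 1 in Appendix A therefore yields
$$B_{t+1}\le\frac{H_{t+1}}{H_t}(B_t'-\eta_t\Gamma_t)+\frac{H_{t+1}^2}{2}I_t,\qquad I_t:=2\kappa_t\langle\xi_t,u_t\rangle+\kappa_t^2\sigma_t^2 .\tag{5}$$

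We draw two consequences. First, (4) gives $B_t'-\eta_t\Gamma_t\le H_{t+1}B_t/H_t$, so $2B_{t+1}/H_{t+1}^2\le2B_t/H_t^2+I_t$. For $t\le k$ we may thus define $y_t\ge0$ by
$$y_t^2=\frac{2R^2}{H_1^2}+\sum_{s<t}I_s\ \ge\ \frac{2B_t}{H_t^2}.\tag{6}$$
By strong convexity, $\|u_t\|\le y_t$ for $t<k$.

Second, $\Delta(z_{t+1})\le\Delta(z_t')+\eta_t\Gamma_t/H_t$. Together with (4) and (5), this gives
$$P_{t+1}\le P_t-\eta_t\Gamma_t/H_t+H_{t+1}I_t .$$
Multiply by $m_{t+1}=m_t-w_t$. By (2) and Assumption 3, $m_{t+1}\eta_t/H_t\ge w_t/2$. Since $\Delta_t\le P_t+\Gamma_t$ and $P_t\ge0$, we obtain
$$m_{t+1}P_{t+1}+\tfrac12w_t\Delta_t\le m_tP_t+c_{t+1}I_t .\tag{7}$$
For a real sequence $q$ and $n\le k$, define
$$\mathcal A_n(q)=c_1q_1+\sum_{t<n}c_{t+1}(q_{t+1}-q_t)=\sum_{t<n}(c_t-c_{t+1})q_t+c_nq_n .$$
The second expression shows that $\mathcal A_n$ is monotone in $q$. Summing (7) and using $P_1\le c_1y_1^2$ gives
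$$\tfrac12\sum_{t<k}w_t\Delta_t+m_kP_k\le\mathcal A_k(y^2).\tag{8}$$

**Step 2: the running maximum.** Let $\bar y_t=\max_{s\le t}y_s$ and $d_t=\bar y_t-y_t$. For $t<k$, put $e_t=u_t/y_t$ (with $0/0=0$) and $\zeta_t=\kappa_t\langle\xi_t,e_t\rangle$. Then $|\zeta_t|\le\kappa_t\sigma_t$, and
$$y_{t+1}^2=y_t^2+2y_t\zeta_t+\kappa_t^2\sigma_t^2\ge(y_t+\zeta_t)^2 .$$
Hence $d_{t+1}=(\bar y_t-y_{t+1})_+\le|d_t-\zeta_t|$. It follows that $U_t=y_t^2+d_t^2$ satisfies
$$U_{t+1}-U_t\le2(y_t-d_t)\zeta_t+2\kappa_t^2\sigma_t^2 .$$
The sequence $A_n=\mathcal A_n(\bar y^2)$ is predictable, non-negative and non-decreasing. Since $\bar y_t^2\le2U_t$, we have $A_n\le2\mathcal A_n(U)$. Using (2), this gives
$$A_n\le\frac{4R^2}{H_1}+4\sum_{t<n}m_{t+1}\eta_t(y_t-d_t)\langle\xi_t,e_t\rangle+8\sum_{t<n}\frac{m_t\eta_t^2\sigma_t^2}{H_t}.\tag{9}$$

**Step 3: the comparator from time $k$ on.** For $t\ge k$, set $z_{t+1}=x_t$ if $f(x_t)\le f(z_t)$, and $z_{t+1}=z_t$ otherwise. Then $B(z_{t+1},x_t)\le B_t$ and $\langle g_t,x_t-z_{t+1}\rangle\ge0$. Define
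$$V_t=\sum_{s=k}^t\eta_s^2\sigma_s^2,\qquad N_t=\sqrt{2B_t+V_{t-1}},\qquad e_t=\frac{x_t-z_{t+1}}{N_t}.$$
The vector $e_t$ is predictable and has norm at most one. Write $\omega=\eta_t\sigma_t$ and $\zeta=\eta_t\langle\xi_t,e_t\rangle$, so that $|\zeta|\le\omega$. Lemma 1 gives $N_{t+1}^2\le N_t^2+2N_t\zeta+2\omega^2$. There are two cases.

- If $\omega^2\le V_{t-1}$, then $N_t^2\ge V_t/2$ and $N_{t+1}\le N_t+\zeta+\omega^2/N_t$.
- If $\omega^2>V_{t-1}$, then $\omega^2\ge V_t/2$ and $N_{t+1}\le N_t+\sqrt2\,\omega\le N_t+\zeta+(1+\sqrt2)\omega$.

In both, $N_{t+1}\le N_t+\zeta+4\omega^2/\sqrt{V_t}$. Since $\omega^2/\sqrt{V_t}\le2(\sqrt{V_t}-\sqrt{V_{t-1}})$, summing gives
$$N_{t+1}\le N_k+\sum_{s=k}^t\eta_s\langle\xi_s,e_s\rangle+8\sqrt{V_t}.$$
We have $\Delta_{t+1}\le\Delta(z_k)+GN_{t+1}$, because $f(z_t)$ does not increase from time $k$ on. The triangle inequality gives $G\sum_{t\ge k}w_t\sqrt{V_t}\le G^2c_k+Z_3$. Therefore
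$$\sum_{t\ge k}w_t\Delta_{t+1}\le m_k\Delta(z_k)+Gm_kN_k+G\sum_{t\ge k}m_t\eta_t\langle\xi_t,e_t\rangle+8(4\varepsilon+Z_3).\tag{10}$$

**Step 4: the choice of $v$.** Define the predictable sequence
$$v_t=\begin{cases}\dfrac{m_{t+1}}{16\,m_t}(y_t-d_t)\,e_t\,\mathbf 1\{A_t\le100\varepsilon\},&t<k,\\[2mm] \dfrac G3\,e_t\,\mathbf 1\{k=1\text{ or }A_k\le100\varepsilon\},&t\ge k.\end{cases}$$
If $k=1$, then (1) follows from $G^2c_1\le4\varepsilon$. If $k>1$, let $n$ be the last index below $k$ with $A_n\le100\varepsilon$. It exists because $A_1\le2\varepsilon$. Then
$$b_t^2\le\bar y_{t\wedge n}^2/256+(G^2/9)\mathbf 1\{t\ge k\}.$$
From $c_n\bar y_n^2\le A_n$ and $c_n>4\varepsilon/G^2$ we get $\bar y_n\le5G$, so $b_T\le G$. Moreover,
$$\sum_tm_t\eta_tb_t^2\le A_n/256+G^2c_k/9\le\varepsilon .$$
Thus $v\in\mathcal V_\varepsilon$.

**Step 5: conclusion.** Suppose $Z_\varepsilon(\xi,v)\le\varepsilon$. If $k=1$, then $\Delta(z_1)=0$ and $GN_1\le\sqrt2GR\le3\varepsilon$, so the right side of (10) is at most $46\varepsilon$.

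Let $k>1$. If some first index $n\le k$ had $A_n>100\varepsilon$, then $v_t$ would vanish for all $t\ge n$. In that case (3) and (9) would give $A_n\le36\varepsilon+64Z_4\le100\varepsilon$, a contradiction. Hence $A_k\le100\varepsilon$.

Now (9) with $n=k$ and $A_k\ge0$ show that $\sum_{t<k}m_t\eta_t\langle\xi_t,v_t\rangle\ge-\varepsilon$. The martingale term in (10) is therefore at most $3(Z_4+\varepsilon)\le6\varepsilon$. By (6),
$$Gm_kN_k\le\sqrt{G^2c_k}\,\sqrt{c_ky_k^2}\le20\varepsilon .$$
By (8), $\sum_{t<k}w_t\Delta_t+m_k\Delta(z_k)\le2A_k\le200\varepsilon$. Finally, Lemma 1 gives $\Delta_{t+1}-\Delta_t\le\eta_t\sigma_t^2$, so $\sum_{t<k}w_t(\Delta_{t+1}-\Delta_t)\le4\varepsilon$ by Assumption 3 and (3). Combining these bounds with (10) gives $(200+4+20+6+40)\varepsilon=270\varepsilon$. ∎

## 5 Optimality Analysis

Each of the five conditions in Theorem 1 is necessary, path by path. The proofs for this section are in Appendix B.

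**Theorem 2.** *Fix the steps, the weights, $G$, $R$ and $\varepsilon$. There is a problem with the Euclidean norm and $\psi=\frac12\|\cdot\|_2^2$ that satisfies Assumptions 1 and 2 and has the following property. For every noise sequence $\xi$, in any dimension and norm, and every $v\in\mathcal V_\varepsilon$, there is a noise sequence $\xi'$ with $\|\xi_t'\|_2\le\|\xi_t\|_*$ under which*
$$f(\hat x)-f^*>\varepsilon/160\qquad\text{on the event }\{Z_\varepsilon(\xi,v)>\varepsilon\}.$$
*The sequence $\xi'$ is built from $\xi$, $v$ and independent random signs.*

A *noise model* is any non-empty family $\mathcal W$ of laws on $[0,\infty)$ that contains every law stochastically smaller than one of its members. A noise sequence obeys $\mathcal W$ if the conditional law of $\|\xi_t\|_*$ given $\mathcal F_{t-1}$ lies in $\mathcal W$ almost surely, for all $t$. Every moment bound, Orlicz condition or tail envelope defines such a model.

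Fix the steps, the weights, $G$, $R$ and $\mathcal W$. Let $\operatorname{Tail}(\varepsilon)$ be the supremum of $P(f(\hat x)-f^*>\varepsilon)$ over all problems, in any dimension and geometry, whose noise obeys $\mathcal W$. Theorems 1 and 2 give the following at once.

**Corollary 1.** *For every noise model and every $\varepsilon>0$,*
$$\operatorname{Tail}(270\,\varepsilon)\ \le\ \sup_{\xi\text{ obeying }\mathcal W,\ v\in\mathcal V_\varepsilon}P\big(Z_\varepsilon(\xi,v)>\varepsilon\big)\ \le\ \operatorname{Tail}(\varepsilon/160).$$

Nothing is lost in the probability, and the constants do not depend on the model. Thus no bound in terms of these data can improve on Theorem 1 by more than an absolute factor in the error. The hard problem has an unbounded domain and a dimension that grows with $T$. Better bounds remain possible when the diameter or the dimension is restricted.

We now evaluate the middle term under Assumptions 4 and 5. Let $\mathcal Q(\delta)=\inf\{\varepsilon:\operatorname{Tail}(\varepsilon)\le\delta\}$ be the worst-case quantile of the error. Write $\boldsymbol\eta=(\eta_t)_t$, and define
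$$\rho_t=\max\{\sqrt{\varepsilon c_t},\ \varepsilon/G\},\qquad a_t=\frac{m_t\eta_t}{\rho_t},\qquad J(a)=\begin{cases}\phi L^\theta\|a\|_\infty&\text{under Assumption 4,}\\ \phi\,\delta^{-1/p}\|a\|_p&\text{under Assumption 5,}\end{cases}$$
$$M(\varepsilon)=\max\Big\{\frac R{\rho_1},\ \ G\|a\|_2,\ \ \phi\|a\|_2,\ \ \frac{\phi\sqrt L\,\|\boldsymbol\eta\|_2}{\rho_1},\ \ J(a)\Big\}.$$
The function $M$ is positive and continuous, and $M(K\varepsilon)\le M(\varepsilon)/\sqrt K$ for $K\ge1$. Hence $M(\varepsilon^*)=1$ has a unique solution $\varepsilon^*$.

**Theorem 3.** *Under Assumption 4 or 5, for every non-increasing schedule and every $\delta\in(0,1/4]$,*
$$c\,\varepsilon^*\le\mathcal Q(\delta)\le C\,\varepsilon^* .$$

No relation between $T$, $\delta$, $R$, $G$ and $\phi$ is required. The fourth entry of $M$ is the sub-Gaussian regime, and the fifth is the effect of one large noise vector.

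## 6 Average Iterate Analysis

In this section and the next, $\delta\le1/4$, and either Assumption 4 holds or Assumption 5 holds with $p>2$. The proofs are in Appendix C. The heavy-tailed terms are expressed through the following quantities.

| | $\tau(n)$ | $\tau_0$ |
|---|---|---|
| Assumption 4 | $\phi^2L^{2\theta}/n$ | $G\phi L^\theta$ |
| Assumption 5 | $\phi^2\delta^{-2/p}/n^{1-2/p}$ | $(G^{p-2}\phi^p/\delta)^{1/(p-1)}$ |

**Corollary 2.** *Each of the following holds with probability at least $1-\delta$.*

*(i) If $\eta_t=\eta$ and $\hat x$ is the uniform average of the last $n\le T$ iterates,*
$$f(\hat x)-f^*\le C\Big(\frac{R^2}{\eta T}+\eta(G^2+\phi^2)\log\frac{eT}n+\eta\phi^2L+\eta\min\{\tau(n),\tau_0\}\Big).$$

*(ii) If $\eta_t=\eta/\sqrt t$, then for any weights satisfying Assumption 3,*
$$f(\hat x)-f^*\le\frac C{\sqrt T}\Big(\frac{R^2}\eta+\eta(G^2+\phi^2L)\log(eT)+\eta\,\tau(1)\Big).$$

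For the full average, this extends the bounds of Eldowa and Paudice (2024) from $p>4$ to $p>2$. Their average also includes $x_1$, which contributes at most $\sqrt2GR/T$. Part (i) further shows how long the averaging window should be to suppress the heavy-tailed term.

In part (ii), that term decays no faster than $1/\sqrt T$. This cannot be avoided.

**Corollary 3.** *For every non-increasing schedule and all weights satisfying Assumption 3,*
$$\mathcal Q(\delta)\ge c\min\Big\{\frac{\eta_1^2\,\tau(1)}{H_1},\ G\eta_1\sqrt{\tau(1)}\Big\}\qquad\text{and}\qquad\mathcal Q(\delta)\ge c\,\frac{G^2H_1}T .$$
*In particular, if $\eta_t=\eta/\sqrt t$ and $T\ge\tau(1)/G^2$, then $\mathcal Q(\delta)\ge c\,\eta\,\tau(1)/\sqrt T$.*

This rules out an anytime two-regime bound on unbounded domains, for polynomial tails and for $\theta\ge1$. Take $R=0$ and $G=\phi=\eta=1$, and choose $\delta$ so that $\tau(1)=T^{1/4}$. Then $L=O(T^{1/8})$. For any $\beta>0$, a bound of the form
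$$T^{-1/2}\big(L\operatorname{polylog}T+\tau(1)\,T^{-\beta}\big)$$
would be $o(T^{-1/4})$, whereas $\mathcal Q(\delta)\ge cT^{-1/4}$. Including $x_1$ in the average does not help, since here $x_1=0$ and the hard objective is positively homogeneous.

No other horizon-free non-increasing schedule helps either. By the second inequality, a rate of $\operatorname{polylog}(T)/\sqrt T$ requires $H_1\le\sqrt T\operatorname{polylog}T$. The first inequality then gives the same contradiction.

## 7 Last Iterate Analysis

We now take $w_T=1$, so that $\hat x=x_{T+1}$.

**Corollary 4.** *Each of the following upper bounds holds with probability at least $1-\delta$.*

*(i) If $\eta_t=\eta/\sqrt t$, the bound of Corollary 2(ii) holds for $x_{T+1}$.*

*(ii) If $\eta_t=\eta$,*
$$f(x_{T+1})-f^*\le C\Big(\frac{R^2}{\eta T}+\eta(G^2+\phi^2)\log(eT)+\eta\phi^2L+\eta\,\tau_0\Big).$$
*Moreover, $\mathcal Q(\delta)\ge c\,\eta\,\tau_0$ whenever $G^2\le\tau_0\le G^2T$.*

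*(iii) If $\eta_t$ is non-increasing and within a factor $2$ of $\eta(T-t+1)/T$,*
$$f(x_{T+1})-f^*\le C\Big(\frac{R^2}{\eta T}+\eta(G^2+\phi^2L)+\eta\,\tau(T)\Big).$$

In the setting of (i), Eldowa and Paudice (2024) have $\tau(1)\,L\log(eT)$ where we have $\tau(1)$. Corollary 3 shows that our term is the correct one.

In (ii), the power of the confidence term itself drops. Under Assumption 5 it is $\delta^{-1/(p-1)}$, compared with $\delta^{-2/p}L$ in their last-iterate bound. Under Assumption 4 with $\theta\ge1$ it is $L^\theta$, compared with $L^{2\theta+1}$. The lower bound shows that, relative to $\eta$, this term does not fade as $T$ grows. This agrees with their experiments.

Part (iii) covers the linear schedule of Zamani and Glineur (2025). It also covers the schedule of Jain et al. (2021), which halves the step whenever the remaining horizon halves. Under Assumption 5, tuning $\eta$ gives an error of order
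$$R\Big(\sqrt{\frac{G^2+\phi^2L}T}+\frac{\phi\,\delta^{-1/p}}{T^{1-1/p}}\Big).$$
Under Assumption 4, the second term in the brackets is $\phi L^\theta/T$. With these schedules, the last iterate has the same two-regime guarantee as the average.

## References

- B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, J. Temme (2013). A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.*
- A. Beck, M. Teboulle (2003). Mirror descent and nonlinear projected subgradient methods for convex optimization. *Oper. Res. Lett.*
- M. Beiglböck, P. Siorpaes (2015). Pathwise versions of the Burkholder–Davis–Gundy inequality. *Bernoulli*.
- L. Condat, P. Richtárik (2026). Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
- K. Eldowa, A. Paudice (2024). General tail bounds for non-smooth stochastic mirror descent. *AISTATS*; arXiv:2312.07142.
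- I. Fatkhullin, F. Hübler, G. Lan (2025). Can SGD handle heavy-tailed noise? arXiv:2508.04860.
- D. Fuk, S. Nagaev (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*
- B. Grimmer, Q. Shen (2026). Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
- N. Harvey, C. Liaw, Y. Plan, S. Randhawa (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*.
- P. Jain, D. Nagaraj, P. Netrapalli (2021). Making the last iterate of SGD information theoretically optimal. *SIAM J. Optim.*
- R. Li, K. Chen, T. Wang (2026). The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537.
- Z. Liu (2026). On the last-iterate convergence of clipped gradient methods. arXiv:2610.21026.
- Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, H. Nguyen (2023). High probability convergence of stochastic gradient methods. *ICML*.
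- Z. Liu, Z. Zhou (2024). Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*; extended version arXiv:2312.08531.
- T. D. Nguyen, T. H. Nguyen, A. Ene, H. Nguyen (2023). Improved convergence in high probability of clipped gradient methods with heavy tailed noise. *NeurIPS*.
- W. Ou, A. Paudice, X. Wang (2026). Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151.
- A. Rakhlin, K. Sridharan (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*.
- A. Sadiev et al. (2023). High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. *ICML*.
- A. Suvorikova et al. (2026). Clipped or unclipped? Finite-sample trade-offs for averaged SGD under heavy-tailed noise. arXiv:2609.32962.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
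- M. Zamani, F. Glineur (2025). Exact convergence rate of the last iterate in subgradient methods. *SIAM J. Optim.*

## A Basic Results

**Lemma 1.** *We have $\|x_{t+1}-x_t\|\le\eta_t\|\hat g_t\|_*$ and, for all $z\in\mathcal X$,*
$$B(z,x_{t+1})\le B(z,x_t)-\eta_t\langle\hat g_t,x_t-z\rangle+\tfrac12\eta_t^2\|\hat g_t\|_*^2 .$$

*Proof.* This is standard (Beck and Teboulle, 2003). The optimality condition for $x_{t+1}$ and the three-point identity give
$$\eta_t\langle\hat g_t,x_{t+1}-z\rangle\le B(z,x_t)-B(z,x_{t+1})-B(x_{t+1},x_t).$$
Taking $z=x_t$ and using strong convexity proves the first claim. For the second, use $\eta_t\langle\hat g_t,x_t-x_{t+1}\rangle-\frac12\|x_t-x_{t+1}\|^2\le\frac12\eta_t^2\|\hat g_t\|_*^2$. ∎

**Lemma 2.** *Suppose the steps are non-increasing.*

*(i) For $n\le T$ and $q\in[1,\infty]$, $\ m_n\|(\eta_t)_{t\ge n}\|_q\le4\|(m_t\eta_t)_{t\ge n}\|_q$.*

*(ii) For $v\in\mathcal V_\varepsilon$, the variables $s_t=m_t\eta_t\|v_t\|/\varepsilon$ satisfy $s_t\le\sqrt2\,a_t$ and $\sum_ts_t^2\le2\|\boldsymbol\eta\|_2^2/\rho_1^2$.*

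*Proof.* (i) The case $q=\infty$ is clear. Otherwise, let $j$ be the last index with $H_j\ge H_n/2$. Then $m_t\ge m_n/2$ for $n\le t\le j$, and
$$\sum_{t>j}\eta_t^q\le\eta_j^{q-1}H_{j+1}\le\eta_j^{q-1}\sum_{t=n}^j\eta_t\le\sum_{t=n}^j\eta_t^q .$$
Hence $m_n^q\sum_{t\ge n}\eta_t^q\le2^{q+1}\sum_{t=n}^j(m_t\eta_t)^q$.

(ii) By Assumption 3, $\sum_{s\ge t}m_s\eta_s\ge(m_t/H_t)\sum_{s\ge t}\eta_sH_s\ge c_t/2$. Since $b_t$ is non-decreasing, (1) gives $b_t\le\min\{G,\sqrt{2\varepsilon/c_t}\}\le\sqrt2\,\varepsilon/\rho_t$. This is the first claim.

The sequences $m_t\eta_t$ and $b_t^2$ are oppositely ordered. Chebyshev's sum inequality with weights $m_t\eta_t$ yields
$$\sum_tm_t^2\eta_t^2b_t^2\le\frac{\sum_tm_t^2\eta_t^2}{\sum_tm_t\eta_t}\sum_tm_t\eta_tb_t^2\le\frac{2\varepsilon\|\boldsymbol\eta\|_2^2}{H_1}.$$
The left side is also at most $G^2\|\boldsymbol\eta\|_2^2$. The two bounds give the second claim. ∎

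## B Proofs of Section 5

### B.1 Proof of Theorem 2

For each $i=0,\dots,4$ we build a Euclidean problem whose error exceeds $\varepsilon/32$ on $\{Z_i>\varepsilon\}$. In each, the domain is a closed convex cone, the objective is non-negative, positively homogeneous and $G$-Lipschitz, and the noise has norm at most $\|\xi_t\|_*$. If $\{Z_i>\varepsilon\}$ is impossible, we use the zero function.

These five problems suffice. Dividing the objective, noise and starting point by $\sqrt5$ divides the iterates by $\sqrt5$ and the error by $5$. Take the product of the five domains and the sum of the rescaled objectives. The blocks evolve separately, and the product problem has the required properties.

Unless stated otherwise, the domain is the whole space and $x_1=0$, so that $\hat x=\sum_tm_t\eta_t(\xi_t'-g_t)$. Basis vectors are written $\mathbf e$. Each $\pm$ is an independent fair sign, added to the filtration when it is used.

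**The term $Z_0$.** Take $f(x)=\beta|x|$ with $\beta=\min\{G,R/(2H_1)\}$, start at $x_1=R$, and use no noise. Every iterate is at least $R/2$, so $f(\hat x)\ge\beta R/2\ge Z_0/4$.

**The term $Z_1$.** We adapt the construction of Harvey et al. (2019). Assume $Z_1>\varepsilon$ and use no noise. Define $h\in\mathbb R^{k-1}$ by
$$h_t=\frac{G\eta_t}{4H_t}\sqrt{\varepsilon/Z_1}.$$
Since $c_t>4\varepsilon/G^2$ for $t<k$, we have $\sum_{t<k}\eta_t^2/H_t^2\le Z_1/(4\varepsilon)$, so $\|h\|_2\le G/8$. Let $h^{(i)}=\sum_{t<i}h_t\mathbf e_t-\frac G2\mathbf e_i$ for $i<k$, and $h^{(k)}=h$. Take
$$f(x)=\max\{0,\langle h^{(1)},x\rangle,\dots,\langle h^{(k)},x\rangle\}.$$
The oracle returns the first $h^{(i)}$ that attains the maximum, or $0$ if none does.

We claim that coordinate $t$ of $x_s$ is zero for $t\ge s$, and for $t<s$ equals
$$\tfrac G2\eta_t-h_t(\eta_{t+1}+\dots+\eta_{s-1})\ \ge\ \tfrac G4\eta_t .$$
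If this holds at time $s$, then $\langle h^{(i)},x_s\rangle=\langle h,x_s\rangle\ge0$ for $i\ge s\wedge k$, and the value is strictly smaller for $i<s\wedge k$. So $g_s=h^{(s\wedge k)}$, and the claim holds at time $s+1$. Consequently,
$$f(\hat x)\ge\langle h,\hat x\rangle\ge\sum_{t<k}h_tm_tG\eta_t/4=\sqrt{\varepsilon Z_1}/16>\varepsilon/16 .$$

**The term $Z_2$.** Here the direction of the noise encodes its size. Let $n=2T$, and for $t<k$ put
$$r_t=\sqrt{\varepsilon H_t/m_t},\qquad j_t=\big\lfloor n\min\{1,\eta_t\|\xi_t\|_*/r_t\}\big\rfloor,\qquad q_t=j_t/n .$$
If $Z_2>\varepsilon$, then $\|q\|_2\ge1-\sqrt T/n\ge1/2$. Use coordinates $(t,j)$ with $t<k$ and $0\le j\le n$. Set $\xi_t'=\pm(q_tr_t/\eta_t)\mathbf e_{t,j_t}$ for $t<k$, and $\xi'_t=0$ afterwards. Take
$$f(x)=\max\Big\{\langle h,x\rangle:\ \|h\|_2\le G,\ \ |h_{t,j}|\le\frac{j\,r_t}{2nH_t}\ \text{for all }t,j\Big\}.$$
The oracle returns the maximizer of least norm, which vanishes in every coordinate where $x$ does.

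Coordinate $(t,j_t)$ is thus zero until it becomes $\pm q_tr_t$ in $x_{t+1}$. Afterwards it moves by at most $q_tr_t/2$ in total, so $|\hat x_{t,j_t}|\ge m_tq_tr_t/2$. Choose $h$ supported on these coordinates, with the signs of $\hat x$ and $|h_{t,j_t}|=q_tr_t/(4H_t\|q\|_2)$. It is feasible because $\|q\|_2\ge1/2$ and $r_t/H_t\le G/2$. Hence $f(\hat x)\ge\varepsilon\|q\|_2/8\ge\varepsilon/16$.

**The term $Z_3$.** The domain is $\{(s,x)\in\mathbb R\times\mathbb R^T:s\ge\|x\|_2\}$, and $f(s,x)=\beta s$ with $\beta=G/8$. The oracle's subgradient is $(\beta,0)$. There is no noise before time $k$, so the iterate stays at the origin until then. For $t\ge k$, let $\xi_t'=(0,\pm\|\xi_t\|_*\mathbf e_t)$ and $\omega_t=\eta_t\|\xi_t\|_*$.

A point $(s,x)$ with $s\le\|x\|_2$ projects to the boundary of the cone. The projection has first coordinate $\frac12(s+\|x\|_2)_+$, and its remaining part is a multiple of $x$. By induction, the first coordinates $s_t$ of the iterates satisfy
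$$s_{t+1}=\tfrac12\Big(s_t-\beta\eta_t+\sqrt{s_t^2+\omega_t^2}\Big)_+\ge\sqrt{s_t^2+\omega_t^2/4}-\beta\eta_t/2 ,$$
where we used the triangle inequality in $\mathbb R^2$. By the same inequality, $\tilde s_t=s_t+\frac\beta2(H_k-H_t)$ satisfies $\tilde s_{t+1}^2\ge\tilde s_t^2+\omega_t^2/4$. Hence $s_{t+1}\ge\frac12\big((\sum_{i=k}^t\omega_i^2)^{1/2}-\beta H_k\big)$. Since $f$ is linear,
$$f(\hat x)\ge Z_3/16-G^2c_k/128\ge Z_3/16-\varepsilon/32 .$$

**The term $Z_4$.** Let $\beta_i=2^{i-n}G$ for $0\le i\le n$, where $n$ is so large that $\beta_0^2H_1\le\varepsilon$. Take $f(x)=\frac1{14}\sum_i\beta_i|x_i|$, and use the subgradient with coordinates $\frac1{14}\beta_i\operatorname{sign}(x_i)$, where $\operatorname{sign}(0)=0$.

The index $i(t)=\min\{i:\beta_i\ge b_t\}$ is predictable and non-decreasing. Set $\xi_t'=\langle\xi_t,v_t\rangle\,\mathbf e_{i(t)}/\beta_{i(t)}$. The coordinates of $x_t$ above $i(t)$ are zero, so
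$$\langle\beta,g_t\rangle\le\tfrac1{14}\sum_{i\le i(t)}\beta_i^2\le\tfrac1{14}\cdot\tfrac43(\beta_0^2+4b_t^2).$$
By (1), $\sum_tm_t\eta_t\langle\beta,g_t\rangle\le\varepsilon/2$. Therefore $f(\hat x)\ge\frac1{14}\langle\beta,\hat x\rangle\ge\frac1{14}(Z_4-\varepsilon/2)$. ∎

### B.2 Proof of Theorem 3

The definition of $k$ gives
$$a_t^2=\frac{m_t\eta_t^2}{\varepsilon H_t}\quad(t<k),\qquad\frac{Gm_t\eta_t}{2\varepsilon}\le a_t\le\frac{Gm_t\eta_t}\varepsilon\quad(t\ge k).\tag{11}$$
Below, $K$ is a sufficiently large constant depending only on $\theta$ or $p$.

**Upper bound.** Let $\varepsilon=K\varepsilon^*$, so that $M(\varepsilon)\le K^{-1/2}$. Then $R\le\rho_1$, which is equivalent to $Z_0\le\varepsilon$. Also $Z_1\le\varepsilon G^2\|a\|_2^2\le\varepsilon$.

Put $\alpha_t=a_t$ for $t<k$ and $\alpha_t=Gm_k\eta_t/\varepsilon$ for $t\ge k$. By Lemma 2(i) and (11), $\|\alpha\|_q\le8\|a\|_q$ for all $q\in[1,\infty]$. With $S=(\sum_t\alpha_t^2\|\xi_t\|_*^2)^{1/2}$, we have $Z_2\le\varepsilon S^2$ and $Z_3\le\varepsilon S$.

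Fix $v\in\mathcal V_\varepsilon$. By Lemma 2(ii) and Lemma 4 in Appendix D, with probability at least $1-\delta$ both $S$ and $Z_4/\varepsilon$ are at most $CM(\varepsilon)\le1$. Theorem 1 gives $\operatorname{Tail}(270\varepsilon)\le\delta$.

**Lower bound.** Let $\varepsilon=\varepsilon^*/K$, so that some entry of $M(\varepsilon)$ is at least $\sqrt K$. By Corollary 1, it suffices to find $\xi$ and $v$ with $P(Z_\varepsilon>\varepsilon)>\delta$. We use independent symmetric real variables $\xi_t$.

Minkowski's inequality and (11) give $Z_3\ge\varepsilon(\sum_{t\ge k}a_t^2\xi_t^2)^{1/2}$. Hence
$$\sum_ta_t^2\xi_t^2>2\quad\Longrightarrow\quad\max\{Z_2,Z_3\}>\varepsilon .\tag{12}$$
We consider the five entries of $M$ in turn.

1. If $R/\rho_1\ge\sqrt K$, then $Z_0>\varepsilon$.

2. If $G\|a\|_2\ge\sqrt K$, then $Z_1\ge(K-16)\varepsilon$, because $G^2\sum_{t\ge k}a_t^2\le(G^2c_k/\varepsilon)^2\le16$.

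3. If $\phi\|a\|_2\ge\sqrt K$, take $\xi_t=\pm c\phi$ with $c$ small enough for the noise assumption, and apply (12).

4. If $\phi\sqrt L\|\boldsymbol\eta\|_2/\rho_1\ge\sqrt K$, take $\xi_t\sim N(0,c^2\phi^2)$, again with $c$ small enough. Take $v_t=\varepsilon/\rho_1$, which satisfies (1). By Lemma 2(i), $Z_4/\varepsilon$ is a centered Gaussian with standard deviation at least $c\sqrt{K/L}/4$. For $\delta\le1/4$, the upper $\delta$-quantile of $N(0,1)$ is at least an absolute constant times $\sqrt L$. So $P(Z_4>\varepsilon)>\delta$.

5. If $J(a)\ge\sqrt K$, let $\xi_t=\pm2/a_t$ with probability $\pi_t$, and $\xi_t=0$ otherwise.
   - Under Assumption 5, take $\pi_t=\min\{1,(\phi a_t/2)^p\}$. Then $\mathbb E|\xi_t|^p\le\phi^p$ and $\sum_t\pi_t\ge2\delta$.
   - Under Assumption 4, take $\pi_t=2\delta$ at one index maximizing $a_t$, and $\pi_t=0$ elsewhere. At that index $2/(\phi a_t)\le(L/6)^\theta$, so the exponential moment is at most $1+2\delta(e^{L/6}-1)\le1+e/3<2$.

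   In both cases some $\xi_t$ is non-zero with probability at least $1-e^{-2\delta}>\delta$, and (12) applies. ∎

## C Proofs of Sections 6 and 7

### C.1 Proof of Corollaries 2 and 4

Put $\lambda_t=m_t\eta_t^2/H_t$, so that $a_t^2\le\lambda_t/\varepsilon$. Let $\varepsilon_J$ be the value of $\varepsilon$ at which $J(a)=1$. Since $\rho_1^2\ge\varepsilon H_1$,
$$\varepsilon^*\le\max\Big\{\frac{R^2}{H_1},\ (G^2+\phi^2)\sum_t\lambda_t,\ \frac{\phi^2L\|\boldsymbol\eta\|_2^2}{H_1},\ \varepsilon_J\Big\}.$$
Moreover, $\varepsilon_J\le\phi^2L^{2\theta}\|\lambda\|_\infty$ under Assumption 4, and $\varepsilon_J\le\phi^2\delta^{-2/p}\|\lambda\|_{p/2}$ under Assumption 5. By Theorem 3, it remains to evaluate these quantities. Write $i=T-t+1$.

**Constant steps.** Here $H_1=\eta T$ and $\lambda_t=\eta/\max\{i,n\}$. Thus $\sum_t\lambda_t\le\eta\log(eT/n)$ and $\varepsilon_J\le C\eta\tau(n)$.

We also have $a_t\le\min\{\sqrt{\eta/(\varepsilon i)},\,G\eta/\varepsilon\}$. This gives $\|a\|_\infty\le G\eta/\varepsilon$ and
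$$\|a\|_p^p\le\int_0^\infty\min\Big\{\sqrt{\frac\eta{\varepsilon x}},\frac{G\eta}\varepsilon\Big\}^p dx=\frac p{p-2}\,G^{p-2}\Big(\frac\eta\varepsilon\Big)^{p-1}.$$
Hence $\varepsilon_J\le C\eta\tau_0$. This proves Corollary 2(i), and $n=1$ gives the upper bound in Corollary 4(ii).

For the lower bound, take $n=1$ and $\varepsilon=\eta\tau_0$. At least $\lfloor\tau_0/G^2\rfloor\ge\tau_0/(2G^2)$ of the $a_t$ equal $G/\tau_0$. So $J(a)\ge1/2$ in both models, and $\varepsilon^*\ge\eta\tau_0/4$.

**Steps $\eta/\sqrt t$.** Here $H_t\ge\eta i/\sqrt T$ and $\|\boldsymbol\eta\|_2^2\le\eta^2\log(eT)$. Since $m_t\le1$ and $t+i=T+1$,
$$\lambda_t\le\frac\eta{\sqrt T}\Big(\frac1t+\frac1i\Big).$$
Thus $\sum_t\lambda_t\le2\eta\log(eT)/\sqrt T$ and $\varepsilon_J\le C\eta\tau(1)/\sqrt T$. This proves Corollaries 2(ii) and 4(i).

**Linearly decaying steps.** Here $H_t\ge\eta i^2/(4T)$ and $\eta_t\le2\eta i/T$. Thus $\lambda_t\le16\eta/T$, $\|\boldsymbol\eta\|_2^2/H_1\le2\eta$ and $\varepsilon_J\le16\eta\tau(T)$. This proves Corollary 4(iii). ∎

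### C.2 Proof of Corollary 3

We have $J(a)\ge\sqrt{\tau(1)}\,\eta_1/\rho_1$. Since $\rho_t\le\rho_1$, Lemma 2(i) gives $\|a\|_2\ge\|\boldsymbol\eta\|_2/(4\rho_1)$. At $\varepsilon=\varepsilon^*$ we therefore have $x\le\rho_1$ for both $x=\eta_1\sqrt{\tau(1)}$ and $x=G\|\boldsymbol\eta\|_2/4$.

The inequality $x\le\rho_1$ is equivalent to $\varepsilon^*\ge\min\{x^2/H_1,Gx\}$. Both bounds now follow from Theorem 3 and $H_1/\sqrt T\le\|\boldsymbol\eta\|_2\le H_1$. For $\eta_t=\eta/\sqrt t$, use $H_1\le2\eta\sqrt T$. ∎

## D Concentration Inequalities

The next lemma is of the type introduced by Fuk and Nagaev (1971). We include a proof because we need it with predictable scales.

**Lemma 3.** *Let $X_t$ and $W_t\ge0$ be adapted, with $|X_t|\le s_tW_t$. Suppose $s_t$ is predictable, $0\le s_t\le\alpha_t$ and $\sum_ts_t^2\le\gamma^2$, where $\alpha$ and $\gamma$ are deterministic. For $\ell\ge1$, with probability at least $1-2e^{-\ell}$,*
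$$\sum_t(X_t-\mathbb E_tX_t)\le C\gamma\sqrt\ell+C\begin{cases}\|\alpha\|_\infty\ell^\theta&\text{if }\mathbb E_te^{W_t^{1/\theta}}\le2\text{ with }\theta\ge1,\\ \|\alpha\|_p\,e^{\ell/p}&\text{if }\mathbb E_tW_t^p\le1\text{ with }p>1.\end{cases}$$

*Proof.* We use the Chernoff bound in the following form. Let $Y_t$ be bounded and adapted, and suppose $\sum_t\mathbb E_t[e^{\lambda Y_t}-1-\lambda Y_t]\le V$ for constants $\lambda>0$ and $V$. Then $\sum_t(Y_t-\mathbb E_tY_t)\le(V+\ell)/\lambda$ with probability at least $1-e^{-\ell}$.

*First case.* We have $\mathbb E_t[W_t^2\exp(W_t^{1/\theta}/2)]\le C$. Let $Y_t=X_t\mathbf 1\{W_t\le(2\ell)^\theta\}$ and
$$1/\lambda=\max\{\gamma/\sqrt\ell,\ 2\|\alpha\|_\infty(2\ell)^{\theta-1}\}.$$
Then $\lambda|Y_t|\le W_t^{1/\theta}/2$. Since $e^x-1-x\le x^2e^{|x|}$, we may take $V=C\lambda^2\gamma^2\le C\ell$.

For the remainder, $\mathbb E_t(X_t-Y_t)^2\le Cs_t^2e^{-\ell}$. By Chebyshev's inequality, its centered sum is at most $C\gamma$ with probability at least $1-e^{-\ell}$.

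*Second case.* Let $y=\|\alpha\|_pe^{\ell/p}$ and $Y_t=X_t\mathbf 1\{|X_t|\le y\}$. We have $\sum_t\mathbb E_t|X_t|^p\le e^{-\ell}y^p$. Hence $X_t=Y_t$ for all $t$ with probability at least $1-e^{-\ell}$, and $\sum_t|\mathbb E_t(X_t-Y_t)|\le y$.

If $p\le2$, then $\sum_t\mathbb E_tY_t^2\le e^{-\ell}y^2$, and Chebyshev's inequality finishes the proof.

If $p>2$, take $1/\lambda=\max\{\gamma/\sqrt\ell,\,y/\ell\}$. The function $e^x/x^p$ is log-convex, so its maximum on $[1,\ell]$ is attained at an endpoint. Therefore
$$e^x-1-x\le x^2+Ce^\ell(|x|/\ell)^p\qquad(|x|\le\ell),$$
and we may take $V=\lambda^2\gamma^2+C\le\ell+C$. ∎

**Lemma 4.** *Under Assumption 4 or 5, each of the following holds with probability at least $1-\delta/2$, for deterministic $\alpha$ and $\gamma$.*

*(i) If $u_t$ is predictable, $\|u_t\|\le\alpha_t$ and $\sum_t\|u_t\|^2\le\gamma^2$, then $\sum_t\langle\xi_t,u_t\rangle\le C\big(\phi\gamma\sqrt L+J(\alpha)\big)$.*

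*(ii) $\big(\sum_t\alpha_t^2\|\xi_t\|_*^2\big)^{1/2}\le C\big(\phi\|\alpha\|_2+J(\alpha)\big)$.*

*Proof.* Take $\ell=\log(4/\delta)\le2L$.

(i) This follows from Lemma 3 unless $\theta=1/2$. In that case, $\mathbb E_te^{\lambda\langle\xi_t,u_t\rangle}\le e^{C\lambda^2\phi^2\|u_t\|^2}$ for all real $\lambda$ (Vershynin, 2018, Proposition 2.5.2), and the Chernoff bound gives the claim.

(ii) If $p\le2$, the left side is at most $(\sum_t\alpha_t^p\|\xi_t\|_*^p)^{1/p}$, and Markov's inequality suffices. Otherwise, apply Lemma 3 to $X_t=\alpha_t^2\|\xi_t\|_*^2$ with $s_t=\phi^2\alpha_t^2$, $\gamma=\phi^2\|\alpha\|_2\|\alpha\|_\infty$, and exponent $2\theta$ or $p/2$. We have $\sum_t\mathbb E_tX_t\le C\phi^2\|\alpha\|_2^2$ and $\phi\|\alpha\|_\infty\sqrt\ell\le CJ(\alpha)$. Hence $\sum_tX_t\le C(\phi\|\alpha\|_2+J(\alpha))^2$. ∎
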